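# Lower Bounds for Learning Non-Degenerate Depth-2 Neural Networks with General ReLU Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Awasthi, Tang and Vijayaraghavan showed that, for each fixed $\ell$, a network $f(x)=a^\top\sigma(W^\top x+b)$ is learnable from Gaussian examples in polynomial time if the $\ell$-th tensor powers of the columns of $W$ are robustly independent. We show that the degree of this polynomial must grow linearly with $\ell$, both for general statistical query algorithms and for low-degree polynomials. The hard networks have nearly orthogonal weight vectors and noiseless labels. For fixed $\ell$ the lower bound on the exponent of the dimension $d$ is $\ell/2$, and we give a polynomial time algorithm whose sample complexity has exponent $(\ell+1)/2$. Letting $\ell$ grow gives a $d^{\Omega(\log d)}$ lower bound for networks with nearly orthogonal units.

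## 1 Introduction

Efficient algorithms for depth-2 networks with signed output weights usually assume that the weights are non-degenerate. Consider a network

$$f(x)=\sum_{i=1}^m a_i\,\sigma(w_i^\top x+b_i),\qquad \sigma(t)=\max(t,0),$$

observed through samples $(x,f(x))$ with $x\sim\mathcal N(0,I_d)$. Let $W^{\odot\ell}$ be the matrix with columns $w_i^{\otimes\ell}$, and let $s_m(W^{\odot\ell})$ be its least singular value. If the parameters are bounded by $B$, the algorithm of Awasthi, Tang and Vijayaraghavan [ATV21, Theorem 3.2] learns $f$ to error $\varepsilon$ in time $\mathrm{poly}_\ell(m,d,B,1/\varepsilon,1/s_m(W^{\odot\ell}))$.

The degree of this polynomial depends on $\ell$, because the algorithm estimates a tensor with $d^{2\ell+2}$ entries. This matters even for networks that look benign. If $m\le d$ and all angles between weight vectors lie between $89^\circ$ and $91^\circ$, good conditioning is guaranteed only for $\ell$ of order $\log d$. Known hard depth-2 ReLU networks have parallel or nearly parallel units, so they do not address this case. We therefore ask:

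*Must the cost of learning a non-degenerate network grow with the order $\ell$ at which it is non-degenerate?*

We show that it must, for statistical query (SQ) algorithms and low-degree polynomials. A lower bound of $d^{\Omega(\ell)}$ holds for $\ell$ up to $\log d$, even if the units are nearly orthogonal, the output weights are nearly $\pm1$, and $W^{\odot\ell}$ has nearly orthonormal columns. For fixed $\ell$, we reduce the exponent of $d$ in the sample bound of [ATV21] from at least $2\ell+2$ to $(\ell+1)/2$, and we prove a lower bound of $\ell/2$.

**Conceptual and technical challenges with separated units.** Cancelling the low-order Hermite coefficients of $f$ is not enough, since a learner can apply a nonlinear function to the label. We cancel the coefficients of orders $1,\dots,n$ of all the powers $g,g^2,\dots,g^n$ of a network $g$. This is a nonlinear system, and we must solve it exactly with only $2^{O(n)}$ units. The kinks of separated units do not cancel, so we cannot hide a one-dimensional periodic function as earlier constructions do. Instead we solve the system stably with trigonometric polynomials, spread their frequencies over nearly orthogonal directions, and sample ReLU units from the result.

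A second difficulty is that exact labels reveal more than their first $n$ powers. We add copies of $g$ on orthogonal subspaces. A low-degree monomial involves few of the copies, and the others act as label noise.

Section 2 discusses related work and Section 3 states the results. Section 4 gives the trigonometric construction, Section 5 turns it into hard networks, and Section 6 gives the algorithm.

### 1.1 Model Setup and Preliminaries

All $w_i$ are unit vectors. A network is *$B$-bounded* if $1/B\le|a_i|\le B$ and $|b_i|\le B$. It is *$\mu$-incoherent* if $|\langle w_i,w_j\rangle|<\mu$ for $i\ne j$. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator norms, and $\|\cdot\|_p$ for Gaussian $L^p$ norms. Unless stated otherwise, $C,c>0$ are absolute constants that may change between lines.

**Hermite polynomials.** Let $h_\alpha$ be the orthonormal Hermite basis and $He_t$ the order-$t$ Hermite tensor. Put $\hat f_t=\mathbb E[f\,He_t]$. Hypercontractivity gives $\|q\|_p\le(p-1)^{n/2}\|q\|_2$ for $p\ge2$ and polynomials $q$ of degree at most $n$, including vector-valued ones.

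**Definition 1.1.** A function $g$ is *$(n,L)$-balanced* if $\mathbb E[g^jh_\alpha]=0$ whenever $1\le j\le n$ and $1\le|\alpha|\le L$.

**Models of computation.** Let $f$ be a network on $\mathbb R^K$, and let $U$ be a uniformly random $d\times K$ matrix with orthonormal columns. The network $f_U(x)=f(U^\top x)$ has the same $a$, $b$ and inner products $\langle w_i,w_j\rangle$ as $f$. Let $P_U$ be the law of $(x,f_U(x))$. Let $P_0$ be the product of its two marginals, which does not depend on $U$.

An SQ algorithm submits arbitrary measurable functions $\phi(x,y)\in[-1,1]$ and receives $\mathbb E_{P_U}\phi$ up to an additive tolerance. Tolerance $N^{-1/2}$ corresponds to $N$ samples.

**Definition 1.2.** The network $f$ is *$(N,T)$-hard in dimension $d$* if both of the following hold.

1. Every SQ algorithm making at most $e^{T/2}$ queries of tolerance $N^{-1/2}$ can be given valid answers so that, with probability at least $1-3e^{-T/2}$ over $U$ and its coins, its output $h$ satisfies $\|h-f_U\|_2^2>0.99\operatorname{Var}f$.
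2. Let $Q$ be a function of at most $N$ samples that is square-integrable under $P_0$. Suppose it is a polynomial of total degree at most $\sqrt T$ in the inputs, with coefficients depending arbitrarily on the labels. Then
$$\big(\mathbb E_U\mathbb E_{P_U}Q-\mathbb E_{P_0}Q\big)^2\le \operatorname{Var}_{P_0}(Q)/T.$$

Thus SQ algorithms do little better than a constant predictor, and low-degree statistics cannot detect that the label depends on the input.

## 2 Related Work

The lower bounds of [GGJ+20, DKKZ20] apply to correlational queries, which are linear in the label. Their weight vectors lie at the vertices of a cube or in a plane, and the largest inner product tends to one as the exponent grows. Periodic ridge functions give lower bounds for Lipschitz queries [SVWX17] and cryptographic hardness with label noise [SZB21, LZZ24]. The corresponding networks have parallel units. A negligible perturbation makes them non-degenerate, but leaves $s_m(W^{\odot\ell})$ negligible.

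Other lower bounds concern different models. These include two hidden layers with exact labels [CGKM22], non-degenerate networks of depth 3 or with non-Gaussian inputs [DSV23], and polynomial activations [MM19]. We know of no earlier superpolynomial lower bound, for general queries or low-degree polynomials, for incoherent depth-2 ReLU networks under Gaussian inputs.

The closest work is on multi-index models [DLB25, DIKR25], building on [DKS17, DKRS23]. These papers derive lower bounds when the input matches Gaussian moments conditionally on the label. Lemma 5.4 is a version of this principle, which we prove in the form needed for growing hidden dimension and degree. Our main contribution is the construction of networks to which it applies. The work of [DLB25] also shows that $O(d)$ samples suffice to find the hidden subspace of any fixed ReLU network. Our results show that, in the two models above, the hidden constant cannot be polynomial in $m$, $B$ and $1/s_m(W^{\odot\ell})$ once $\ell\ge3$. Without biases, learning is fixed-parameter tractable [CKM21], and it takes polynomial time if the output weights are also positive [Zhe26, DDWZ26].

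We borrow several techniques. Sampling a network from a Fourier representation is due to Barron [Bar93]. Topological arguments that produce exact moment identities appear in the construction of designs [BRV13]. Splitting a uniform component off each summand is Doeblin's classical method. The matrix estimator in Section 6 is a split-sample form of the unfolding estimator in [DLB25].

## 3 Main Results

Our first theorem holds with almost perfect conditioning.

**Theorem 3.1.** *For every $\mu\in(0,1/2]$ there are $c_\mu>0$, $\ell_0$ and $d_0$ with the following property. If $d\ge d_0$ and $\ell_0\le\ell\le\log d$, there is a $\mu$-incoherent network $f$ with $m\le d^{1/10}$ units and $\operatorname{Var}f\ge1$ such that*

- *$0.99\le|a_i|\le1.01$ and $|b_i|\le\ell$ for all $i$;*
- *all singular values of $W^{\odot\ell}$ lie in $[0.99,1.01]$;*
- *$f$ is $(d^{c_\mu\ell},d^{1/10})$-hard in dimension $d$.*

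Taking $\ell=\lfloor\log d\rfloor$ gives the bound $d^{\Omega(\log d)}$ for every fixed $\mu$. Up to the constant in the exponent, this is the size of the tensors that the method of [ATV21] uses at that order.

For fixed $\ell$, allowing a constant condition number gives a more precise exponent.

**Theorem 3.2.** *Fix $\ell\ge2$, $\mu\in(0,1/2]$ and $\gamma\in(0,1/10]$. There is a constant $B$ such that, for all large $d$, some $\mu$-incoherent $B$-bounded network with*

$$m\le d^\gamma,\qquad s_m(W^{\odot\ell})\ge1/B,\qquad \operatorname{Var}f\ge1$$

*is $(d^{\ell/2-3\gamma\ell},d^\gamma)$-hard in dimension $d$.*

Since $\gamma$ is arbitrary, in these models any bound of the form $d^{\kappa}\,\mathrm{poly}_\ell(m,B,1/\varepsilon,1/s_m(W^{\odot\ell}))$ must have $\kappa\ge\ell/2$. An ordinary sample-based algorithm comes within $1/2$ of this.

**Theorem 3.3.** *Fix $\ell\ge2$. There is a polynomial time algorithm that, for every $B$-bounded network with $s_m(W^{\odot\ell})\ge s$, uses*

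$$\widetilde O(d^{(\ell+1)/2})\cdot\mathrm{poly}_\ell(m,B,1/s,1/\varepsilon)$$

*samples and, with probability at least $0.9$, returns a network $h$ with at most $m+2$ units and $\|h-f\|_2\le\varepsilon$.*

**The role of the biases.** If $b=0$, homogeneity and Gaussian integration by parts give $\mathbb E[f^2(|x|^2-d)]=2\,\mathbb Ef^2$. When $\operatorname{Var}f\ge1$, the average of $y^2(|x|^2-d)$ therefore violates Definition 1.2(2) with $d\cdot\mathrm{poly}(m,B)$ samples. So networks as hard as ours must use biases.

## 4 Idealized Construction and Analysis

We first work with trigonometric polynomials in place of networks. Fix $n\ge1$, and let $A$ be a large integer that will depend only on $\mu$. Set

$$k=An,\qquad \Lambda=A^n,\qquad \nu=\sqrt{200\log\Lambda}.$$

Taking $A$ large ensures $C^n\le\Lambda^{1/10}$ for each absolute constant $C$ that appears.

Let $\mathcal Q\subset L^2$ be the space of mean-zero polynomials of degree at most $n$ on $\mathbb R^k$, with orthogonal projection $\Pi$. The product space $\mathcal Q^n$ has dimension $D\le n\binom{k+n}{n}\le\Lambda^2$. Define

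$$\Psi(h)=\big(\Pi[h^j]/j!\big)_{j=1}^n\in\mathcal Q^n.$$

Then $h$ is $(n,n)$-balanced exactly when $\Psi(h)=0$. Our approximate solution, and the derivative of $\Psi$ there, are

$$F(x)=\sum_{i=1}^n t_i\cos(\nu x_i)\quad\text{with } t_i=i/n,\qquad\quad \Psi'(h)=\big(\Pi[F^{j-1}h]/(j-1)!\big)_{j=1}^n.$$

The distinct amplitudes $t_i$ will let us correct all $n$ powers using frequencies of size $O(\nu)$. This is what keeps the final network of size $2^{O(n)}$.

The Vandermonde matrix $\mathsf V=(t_i^a)_{1\le i\le n,\,0\le a<n}$ satisfies $\|\mathsf V^{-1}\|\le C^n$. Indeed, the absolute values of the coefficients of the $i$-th Lagrange polynomial sum to at most $(2n)^{n-1}/((i-1)!(n-i)!)\le C^n$.

**Claim 4.1.** *Let $q\in\mathcal Q$ with $\|q\|_2=1$.*

*(a) For every $\omega$, $\ |\mathbb E[q\,e^{\mathrm i\omega^\top x}]|\le2^{n/2}e^{-|\omega|^2/4}$.*

*(b) For some $\zeta$ with $|\zeta|\le\sqrt n$, $\ |\mathbb E[q\,e^{\mathrm i\zeta^\top x}]|\ge\Lambda^{-1}$.*

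*Proof.* The projection of $e^{\mathrm i\omega^\top x}$ onto degrees at most $n$ has squared norm $e^{-|\omega|^2}\sum_{a\le n}|\omega|^{2a}/a!\le2^ne^{-|\omega|^2/2}$. This gives (a).

For (b), write $q=\sum_{a=1}^n\langle\Theta_a,He_a\rangle/\sqrt{a!}$ with $\Theta_a$ symmetric and $\sum_a\|\Theta_a\|_F^2=1$. Put $p_a(\zeta)=\langle\Theta_a,\zeta^{\otimes a}\rangle/\sqrt{a!}$. Then

$$\mathbb E[q\,e^{\mathrm i\zeta^\top x}]=e^{-|\zeta|^2/2}\sum_{a=1}^n\mathrm i^ap_a(\zeta).$$

Choose $a$ with $\|\Theta_a\|_F^2\ge1/n$. The top Hermite component of $p_a$ shows that $\mathbb E\,p_a(x)^2\ge1/n$. Since $\mathbb E|x|^{2a}\le(3k)^a$, some unit vector $v$ has $|p_a(v)|\ge n^{-1/2}(3k)^{-a/2}$.

The polynomial $t\mapsto t^{-1}\sum_a\mathrm i^ap_a(t\sqrt n\,v)$ thus has degree less than $n$ and a coefficient of modulus at least $n^{-1/2}(3A)^{-n/2}$. By the Vandermonde bound, its modulus at some $t_i$ is at least $C^{-n}A^{-n/2}$. Take $\zeta=t_i\sqrt n\,v$. ∎

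A *wave* is a function $\cos(\omega^\top x+\vartheta)$ with $|\omega|\le3\nu$.

**Lemma 4.2.** *Every unit vector of $\mathcal Q^n$ equals $\Psi'(\tau)$ for a linear combination $\tau$ of at most $D+1$ waves whose coefficients have absolute sum at most $\Lambda^2$.*

*Proof.* Let $\varphi(\theta)=\cos\theta+\sin^2\theta$. For $i,j\in[n]$, let $S_{ij}$ be the constant Fourier coefficient of $\varphi(\nu x_i)F^{j-1}/(j-1)!$. We first show that $\|S^{-1}\|\le C^n$.

The average of $e^{z\cos\theta}$ over $\theta$ is the Bessel function $I_0(z)=\prod_r(1+z^2/z_r^2)$. Here $z_1<z_2<\cdots$ are the positive zeros of $J_0$, and $z_1<3$. Integration by parts shows that the average of $\varphi(\theta)e^{z\cos\theta}$ is $(1+1/z)I_0'(z)=u(z)I_0(z)$, where

$$u(z)=(1+z)\sum_r\frac{2}{z^2+z_r^2}.$$

The Taylor coefficients of $u$ are $u_{2a}=u_{2a+1}=2(-1)^a\sum_rz_r^{-2a-2}$, so $|u_a|\ge3^{-a-2}$.

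Now $S_{ij}$ is the coefficient of $z^{j-1}$ in $u(t_iz)\prod_{r=1}^nI_0(t_rz)$. Hence $S=\mathsf V\operatorname{diag}(u_0,\dots,u_{n-1})\,\mathsf T$, where $\mathsf T$ is the triangular Toeplitz matrix of the series $\prod_rI_0(t_rz)$. On the unit disc, $|I_0|\ge2-I_0(1)\ge1/2$. Cauchy's estimate for the reciprocal series bounds the entries of $\mathsf T^{-1}$ by $2^n$. This proves $\|S^{-1}\|\le C^n$.

Let $q=(q_1,\dots,q_n)$ be a unit vector in $\mathcal Q^n$. Set $F_q=\sum_jF^{j-1}q_j/(j-1)!$, so that $\langle\Psi'(h),q\rangle=\mathbb E[F_qh]$. By Claim 4.1(b), there is $\zeta$ with $|\zeta|\le\sqrt n\le\nu/2$ for which the vector $v=(\mathbb E[q_je^{\mathrm i\zeta^\top x}])_j$ has $|v|\ge n^{-1/2}\Lambda^{-1}$.

The Fourier coefficients of $\varphi(\nu x_i)F^{j-1}/(j-1)!$ have absolute sum at most $2e^n$, and its nonzero frequencies have length at least $\nu$. Claim 4.1(a) therefore gives

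$$\Big|\mathbb E\big[F_q\,\varphi(\nu x_i)e^{\mathrm i\zeta^\top x}\big]-(Sv)_i\Big|\le C^ne^{-\nu^2/16}\le\Lambda^{-12}.$$

So for some $i$ this expectation has modulus at least $2\Lambda^{-2}$. The Fourier coefficients of $\varphi$ have absolute sum $2$, and its frequencies are at most $2$. Thus $|\mathbb E[F_qe^{\mathrm i\omega^\top x}]|\ge\Lambda^{-2}$ for some $|\omega|\le3\nu$. Choosing the phase gives a wave $h$ with $\langle\Psi'(h),q\rangle\ge\Lambda^{-2}$.

This holds for every unit $q$, so the compact convex hull of $\{\Psi'(h):h\text{ a wave}\}$ contains the ball of radius $\Lambda^{-2}$. Carathéodory's theorem finishes the proof. ∎

Identify $\mathcal Q^n$ with $\mathbb R^D$ through an orthonormal basis, and let $\tau_1,\dots,\tau_D$ be the functions that Lemma 4.2 gives for this basis. Put $\tau_0=F$ and $H_\theta=\tau_0+\sum_{t=1}^D\theta_t\tau_t$.

**Lemma 4.3.** *If $|\theta|\le\Lambda^{-8}$, then $\sup|H_\theta-F|\le\Lambda^{-5}$ and $|\Psi(H_\theta)-\theta|\le\Lambda^{-9}$.*

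*Proof.* The first bound follows from $\sum_t|\theta_t|\le\Lambda^{-7}$ and $\sup|\tau_t|\le\Lambda^2$.

The constant Fourier term of $F^j/j!$ is orthogonal to $\mathcal Q$, so Claim 4.1(a) gives $|\Psi(F)|\le C^ne^{-\nu^2/4}$. In the binomial expansion of $\Psi(H_\theta)$ around $F$, the linear term is exactly $\theta$. Since $|F|^a/a!\le e^n$ for all $a$, the higher terms have total norm at most $C^n\Lambda^{-10}$. ∎

## 5 Robustness Analysis

**Overview of Analysis.** Lemma 4.3 leaves room for errors, and Section 5.1 uses this room to replace the waves by incoherent ReLU units. Section 5.2 modifies the result so that its $\ell$-th tensor powers are independent while it stays balanced up to degree $\ell-1$. Section 5.3 passes from powers of the label to arbitrary functions of the label. Section 5.4 combines these steps.

### 5.1 Realizing the Construction with Incoherent Units

**Proposition 5.1.** *For every $\mu\in(0,1/2]$ there is $C_\mu$ such that, for every $n\ge1$, there is an $(n,n)$-balanced $\mu$-incoherent network $g$ with $M$ units on some $\mathbb R^k$, satisfying*

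$$\max(k,n^2,10)\le M\le C_\mu^n,\qquad 0.99\le|a_i|\le1.01,\qquad |b_i|\le C_\mu n,\qquad \operatorname{Var}g\ge2.$$

*Proof.* Keep the notation of Section 4. For any absolute constants $C,c$, taking $A$ large in terms of $\mu$ ensures that, for all $n$,

$$\Lambda^{C/\mu^2}e^{-c\mu^2k}=\big(A^{C/\mu^2}e^{-c\mu^2A}\big)^n\le\Lambda^{-20}.\tag{1}$$

*Step 1: spreading the frequencies.* Let $J=\lceil5000\nu^2/\mu^2\rceil$ and $\pi(x)=e^{-|x|^2/(8k)}$. Define

$$\chi(x)=\Pr[\mathrm{Bin}(3J,\pi(x))\ge J]\in[0,1].$$

If $|x|^2\le2k$, then $\pi(x)\ge e^{-1/4}$, and Hoeffding's inequality gives $1-\chi(x)\le e^{-J}$. Hence

$$\|1-\chi\|_2\le e^{-J}+e^{-ck}\le\Lambda^{-12}.\tag{2}$$

Expanding the binomial probabilities gives $\chi=\sum_{j=J}^{3J}c_j\pi^j$ with $\sum_j|c_j|\le3^{3J}\le\Lambda^{C/\mu^2}$. So for every wave,

$$\chi(x)\cos(\omega^\top x+\vartheta)=\sum_{j=J}^{3J}c_j\,\mathbb E_{\zeta\sim\mathcal N(0,\frac{j}{4k}I)}\cos\big((\omega+\zeta)^\top x+\vartheta\big).\tag{3}$$

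Condition each $\zeta$ on the event $J/8\le|\zeta|^2\le J$, which fails with probability at most $2e^{-ck}$. By (1), this changes the resulting expression for each $\chi\tau_t$ by at most $\Lambda^{-20}$, uniformly in $x$. The direction of $\zeta$ remains uniform, and $w=(\omega+\zeta)/|\omega+\zeta|$ satisfies

$$\Big|w-\frac{\zeta}{|\zeta|}\Big|\le\frac{2|\omega|}{|\zeta|}<\frac\mu4.\tag{4}$$

*Step 2: passing to ReLU units.* Each cosine on the right of (3) is a function of $z=w^\top x$. Multiply it by a smooth $[0,1]$-valued cutoff that equals one on $[-R,R]$, vanishes outside $[-R-1,R+1]$, and has bounded first two derivatives. The product $p$ satisfies

$$p(z)=\int_{-R-1}^{R+1}p''(-b)\,\sigma(z+b)\,db,\qquad |p''|\le CJ.$$

The cutoff changes the cosine by at most $2e^{-R^2/(4n)}$ in $L^{2n}$. Take $R=Cn\sqrt{\log A}/\mu$ with $C$ large. The total change in each $\chi\tau_t$ is then at most $\Lambda^{-20}$.

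Now choose a wave uniformly from the list of at most $\Lambda^5$ waves in $\tau_0,\dots,\tau_D$. Choose $j$ and $b$ uniformly from their ranges, and draw $\zeta$ as above. Attaching importance weights gives a random tuple $(w,b,\kappa_0,\dots,\kappa_D)$ such that

$$\big\|\chi\tau_t-\mathbb E[\kappa_t\,\sigma(w^\top x+b)]\big\|_{2n}\le\Lambda^{-13},\qquad|\kappa_t|\le\Lambda_1:=\Lambda^{C/\mu^2}\qquad(0\le t\le D).$$

We may assume $\Lambda_1\ge\Lambda^{20}$.

*Step 3: sampling.* Draw $M=\lceil\Lambda_1^8\rceil$ independent tuples and independent uniform signs $\xi_i$. Write $\sigma_i=\sigma(w_i^\top x+b_i)$ and set

$$G_t=\frac1M\sum_{i=1}^M\kappa_{t,i}\,\sigma_i,\qquad Z=M^{-3/4}\sum_{i=1}^M\xi_i\sigma_i.$$

The term $Z$ serves to make all output weights nearly equal in magnitude.

We have $\|\sigma_i\|_{2n}\le C\sqrt n+R+1$. Apply symmetrization and Khintchine's inequality for each fixed $x$, and then integrate over $x$. This gives

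$$\mathbb E\|G_t-\mathbb EG_t\|_{2n}\le\Lambda^2\Lambda_1M^{-1/2}\le\Lambda^{-18},\qquad\mathbb E\|Z\|_{2n}\le\Lambda^2M^{-1/4}\le\Lambda^{-18}.$$

By Markov's inequality, all $D+2$ norms are at most $\Lambda^{-13}$ except with probability $2\Lambda^{-3}$. By (4) and concentration on the sphere, $\mu$-incoherence fails with probability at most $M^2e^{-\mu^2k/8}$, which is small by (1). Fix a sample with both properties.

*Step 4: exact cancellation.* For $|\theta|\le\Lambda^{-8}$, let $g_\theta=Z+G_0+\sum_t\theta_tG_t$. Then $g_\theta=\chi H_\theta+E_\theta$ with $\|E_\theta\|_{2n}\le\Lambda^{-12}$. Also $|H_\theta|\le n+1$ everywhere. For $j\le n$ we thus have, pointwise,

$$\frac{|g_\theta^j-H_\theta^j|}{j!}\le C^n\Big(1-\chi+\sum_{a=1}^n|E_\theta|^a\Big).$$

By (2), the right side has $L^2$ norm at most $C^n\Lambda^{-12}$. With Lemma 4.3 this gives $|\Psi(g_\theta)-\theta|\le\Lambda^{-8}$. So the continuous map $\theta\mapsto\theta-\Psi(g_\theta)$ sends the ball of radius $\Lambda^{-8}$ into itself. Brouwer's theorem gives $\theta$ with $\Psi(g_\theta)=0$.

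Put $g=M^{3/4}g_\theta$. Its $i$-th output weight differs from $\xi_i$ by at most $2\Lambda_1M^{-1/4}\le0.01$. Finally, $\|g_\theta-F\|_2\le0.1$ and $\operatorname{Var}F\ge\operatorname{Var}\cos(\nu x_n)\ge0.49$, so $\operatorname{Var}g\ge0.36M^{3/2}\ge2$. The bounds on $M$ and $R$ hold because $A$ depends only on $\mu$. ∎

### 5.2 Independence at the Next Order

**Proposition 5.2.** *For all $n\ge\ell\ge2$ and $\mu\in(0,1/2]$, there is an $(n,\ell-1)$-balanced $\mu$-incoherent network with variance at least $1$ and $0<|a_i|\le2$ whose tensors $w_i^{\otimes\ell}$ are linearly independent.*

*Proof.* Take $g$ from Proposition 5.1 and regard it as a network on $\mathbb R^{k'}$ for a large $k'$. It is still balanced. Consider

$$\Phi(h)=\big(\mathbb E[h^jh_\alpha]\big)_{1\le j\le n,\ 1\le|\alpha|<\ell}\in\mathbb R^{D'},\qquad D'\le n\tbinom{k'+\ell-1}{\ell-1}.$$

Then $\Phi(g)=0$, and the derivative at $g$ is $\Phi'(h)=(j\,\mathbb E[g^{j-1}h_\alpha h])_{j,\alpha}$.

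The functions $g^{j-1}h_\alpha$ are linearly independent. Otherwise a nonzero polynomial $p(x,y)$, of degree less than $n$ in $y$, would satisfy $p(x,g(x))=0$. Each affine piece of $g$ would be a root of $p$ over the field $\mathbb R(x)$, so $g$ would have fewer than $n$ distinct pieces. This is impossible, since each of the $M\ge n^2$ distinct vectors $a_iw_i$ is a difference of the gradients of two pieces.

Next let $\Omega$ be a nonempty open subset of the sphere. The vectors $\Phi'(\sigma(w^\top x+b))$ with $w\in\Omega$ and $b\in\mathbb R$ span $\mathbb R^{D'}$. If they did not, a nonzero combination $G$ of the functions $g^{j-1}h_\alpha$ would be orthogonal to all these units. Differentiating twice in $b$ gives $\mathbb E[G\mid w^\top x]=0$ for $w\in\Omega$. The analytic function $\omega\mapsto\mathbb E[Ge^{\mathrm i\omega^\top x}]$ would then vanish on an open cone, forcing $G=0$.

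We can therefore choose $D'$ new units, one at a time, whose images under $\Phi'$ form a basis. At each step let $\Omega$ be the set of directions that preserve $\mu$-incoherence. It is nonempty because $2(M+D')e^{-\mu^2k'/2}<1$ for large $k'$. Add these units to $g$ with output weight zero.

The value of $\Phi$ on the enlarged network is a polynomial in the new output weights, with coefficients continuous in all $M+D'$ directions. Its derivative in those weights is invertible at the present point. By the implicit function theorem, every sufficiently small change of the directions can be compensated by small new output weights so that $\Phi$ stays zero.

For $k'\ge\ell(M+n)$ we have $M+D'\le\binom{k'+\ell-1}{\ell}$, the dimension of the span of all $w^{\otimes\ell}$. The Gram determinant of the tensors $w_i^{\otimes\ell}$ is then a nonzero polynomial in the directions. An arbitrarily small change of directions makes it nonzero while preserving the other requirements. Finally, delete any unit whose output weight is zero. ∎

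### 5.3 From Powers of the Label to Exact Labels

**Lemma 5.3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $L\le n\le M$ and $M\ge10$ be integers. Let $g$ be an $(n,L)$-balanced network with at most $M$ inputs and at most $M$ units, with $|a_i|\le2$ and $\operatorname{Var}g\ge1$. Let $f$ be the sum of $r\ge M^{C_0}$ copies of $g$ on disjoint blocks of coordinates. Then*

$$\big\|\mathbb E[h_\alpha\mid f]\big\|_2^2\le r^{-n/5}\qquad(1\le|\alpha|\le L).$$

*Proof.* We first find a uniform component in the law of $g$. The function $g$ is $2M$-Lipschitz. By the Poincaré inequality, some coordinate, say the first, has $\mathbb E(\partial_1g)^2\ge1/M$. Hence $|\partial_1g|\ge1/(2M)$ with probability at least $1/(8M^3)$.

Cut each line parallel to the first axis into cells at the multiples of $1/(32M^4)$. Each line has at most $M$ breakpoints. The cells that contain a breakpoint or lie outside $[-M,M]$ have total probability at most $1/(16M^3)$. So with probability at least $1/(16M^3)$, the input lies in a cell inside $[-M,M]$ on which $g$ is affine with absolute slope at least $1/(2M)$.

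On such a cell, the conditional density of $x_1$ is at least half the uniform density. The image of the cell has length at least $\lambda=1/(64M^5)$, so at least half of it can be tiled by intervals of length $\lambda$. Thus $g$ can be sampled so that, with probability $p=1/(64M^3)$, it is a uniform variable on $[0,\lambda]$ plus an independent variable.

Now fix $\alpha$, which involves at most $n$ blocks. Let $X$ be the centered sum of the copies of $g$ on these blocks, and let $Y=f-X$. Then $Y$ is independent of $(h_\alpha,X)$. Expanding $X^j$ and using balance in any one involved block gives

$$\mathbb E[h_\alpha X^j]=0\qquad(0\le j\le n).\tag{5}$$

Gaussian concentration gives $\|X\|_{2n+2}\le CMn\le CM^2$.

Except with probability $e^{-pr/16}$, at least $pr/4$ summands of $Y$ use their uniform component. On this event, form $n+1$ groups of $t=\lfloor pr/(4n+4)\rfloor$ uniform variables. The sum within a group has a log-concave density with maximum at most $C/(\lambda\sqrt t)$. The derivative of that density therefore has integral of absolute value at most $CM^7/\sqrt r$.

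Let $\psi$ be measurable with $|\psi|\le1$, and let $\tilde\psi(z)$ be the expectation of $\psi(z+Y)$ conditional on this event. Placing one derivative on each group gives $|\tilde\psi^{(n+1)}|\le(CM^7/\sqrt r)^{n+1}$. Taylor's theorem and (5) yield

$$|\mathbb E[h_\alpha\psi(f)]|\le(CM^9/\sqrt r)^{n+1}+e^{-pr/16}\le r^{-n/3}$$

for large $C_0$. So $v=\mathbb E[h_\alpha\mid f]$ has $\|v\|_1\le r^{-n/3}$. Also $\|v\|_4\le\|h_\alpha\|_4\le3^{n/2}$. By Hölder's inequality, $\|v\|_2^2\le\|v\|_1^{2/3}\|v\|_4^{4/3}\le r^{-n/5}$. ∎

The next lemma converts this estimate into hardness. It is proved in Appendix A.

**Lemma 5.4.** *There is an absolute constant $C_1$ with the following property. Let $f$ be a nonconstant network on $\mathbb R^K$ with $\|\mathbb E[h_\alpha\mid f]\|_2^2\le\eta$ for $1\le|\alpha|\le L$. Suppose that*

$$T\ge\max(K,C_1),\qquad\delta:=\frac{C_1T^{3/2}}{\sqrt d}\le\frac12,\qquad\log N\le\frac{\sqrt T}4,\qquad N(\eta+2\delta^{L+1})\le\frac1{4T}.$$

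*Then $f$ is $(N,T)$-hard in dimension $d$.*

### 5.4 Wrapping up the proofs

In both proofs, $f$ is a sum of $r$ copies of a network $g$ on disjoint blocks. The Gram matrix of $W^{\odot\ell}$ is block diagonal, so its singular values are those of a single copy.

*Proof of Theorem 3.1.* Put $T=d^{1/10}$, $r=\lceil d^{1/20}\rceil$ and $n=\lfloor c'\ell\rfloor$. Choose $c'=c'(\mu)>0$ so small that $C_\mu n\le\ell$ and $C_\mu^n\le e^{\ell/(40C_0)}$. Take $g$ from Proposition 5.1.

Since $\ell\le\log d$, we have $M^{C_0}\le d^{1/40}\le r$ and $K\le m=rM\le T$. The Gram matrix has unit diagonal, and its off-diagonal absolute row sums are at most $M2^{-\ell}$. Choose $\ell_0$ so that this is at most $0.01$ and $n\ge40$. Gershgorin's theorem gives the claim about singular values.

Lemma 5.3 with $L=n$ gives $\eta\le d^{-n/100}$, and $\delta\le d^{-1/4}$ for large $d$. Lemma 5.4 therefore applies with $N=d^{n/200}$. ∎

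*Proof of Theorem 3.2.* Put $T=d^\gamma$, $r=\lceil d^{\gamma/2}\rceil$ and $n=\lceil5\ell/\gamma\rceil$. Take $g$ from Proposition 5.2. It does not depend on $d$, so a constant $B$ as in the statement exists, and $m,K\le T$ for large $d$.

Lemma 5.3 with $L=\ell-1$ gives $\eta\le d^{-\ell/2}$. Also $\delta^\ell=C_1^\ell\,d^{-\ell/2+3\gamma\ell/2}$. Lemma 5.4 therefore applies with $N=d^{\ell/2-3\gamma\ell}$ for large $d$. ∎

## 6 Dimension Reduction

We prove Theorem 3.3 by finding a subspace of dimension at most $m+1$ and running the algorithm of [ATV21] inside it. We may assume $m<d$. In this section, $\lesssim$ hides factors $\mathrm{poly}_\ell(m,B,1/s)$.

Put $\pi_i=e^{-b_i^2/2}$. By [ATV21, Lemma 3.5], for $t\ge2$,

$$\hat f_t=\sum_i\beta_{i,t}\,w_i^{\otimes t},\qquad\beta_{i,t}=(-1)^ta_iHe_{t-2}(b_i)\,\pi_i/\sqrt{2\pi}.$$

As in that paper, we use that consecutive Hermite polynomials have no common root. For $\ell\le t\le\ell+2$ this gives

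$$\pi_i\lesssim|\beta_{i,t}|+|\beta_{i,t+1}|\lesssim\pi_i.\tag{6}$$

For a tensor $\Theta$, flatten it to a matrix with $d$ rows and let $G(\Theta)=\Theta\Theta^\top$. Write $\Theta(v)$ for its contraction with a vector $v$. For a subspace $V$ with orthonormal basis $(v_j)$, define

$$G_V=G(\hat f_\ell)+G(\hat f_{\ell+1})+\sum_jG\big(\hat f_{\ell+2}(v_j)\big).$$

Every tensor inside $G(\cdot)$ has order at most $\ell+1$, which is what sets the sample complexity.

**Lemma 6.1.** *Each summand of $G_V$ can be estimated to operator norm error $\eta$, with failure probability at most $\eta$, in polynomial time from $\widetilde O(d^{(\ell+1)/2})\,\mathrm{poly}_\ell(m,B,1/\eta)$ samples.*

The proof is in Appendix B.

**Algorithm 1.** Start with $V=\{0\}$.

1. Using fresh samples, compute a symmetric $\widetilde G$ with $\|\widetilde G-G_V\|\le\eta^2$.
2. If some unit vector $v\perp V$ has $v^\top\widetilde Gv>2\eta^2$, add $v$ to $V$ and return to step 1.
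3. Output the span $V'$ of the top $m$ eigenvectors of $\widetilde G$ and an $\eta$-accurate empirical estimate of $\hat f_1$.

**Lemma 6.2.** *If all estimates are accurate, the algorithm stops after $\lesssim\eta^{-2}$ rounds, and $\pi_i\operatorname{dist}(w_i,V')\lesssim\eta$ for every $i$.*

*Proof.* The matrix $G_V$ is positive semidefinite, has trace $\lesssim1$, and has range inside the column space of $W$. Each added vector has $v^\top G_Vv>\eta^2$, so its projection onto that space has squared length $\gtrsim\eta^2$. The added vectors are orthonormal, so these squared lengths sum to at most $m$. This bounds the number of rounds.

At termination, $v^\top G_Vv\le3\eta^2$ for every unit $v\perp V$. The same holds for $v\perp V'$, because $G_V$ has rank at most $m$. Let $P$ be the projection onto $V$. For either kind of $v$, the bound $s_m(W^{\odot\ell})\ge s$ gives

$$|\beta_{i,\ell+1}|\,|\langle w_i,v\rangle|\lesssim\eta,\qquad|\beta_{i,\ell+2}|\,|Pw_i|\,|\langle w_i,v\rangle|\lesssim\eta.$$

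By (6), it follows that $\pi_i|Pw_i|\,|\langle w_i,v\rangle|\lesssim\eta$.

Let $\mathcal I=\{i:|Pw_i|\le1/2\}$. For $i\notin\mathcal I$, both $\pi_i\operatorname{dist}(w_i,V)$ and $\pi_i\operatorname{dist}(w_i,V')$ are $\lesssim\eta$. For $i\in\mathcal I$, taking $v$ parallel to $w_i-Pw_i$ gives $\pi_i|Pw_i|\lesssim\eta$ and $|\beta_{i,\ell+1}|\lesssim\eta$.

Apply $I-P$ to the first mode of $\hat f_\ell$. The result has Frobenius norm at most $\sqrt{3m}\,\eta$. By the preceding bounds, it differs from $\sum_{i\in\mathcal I}\beta_{i,\ell}w_i^{\otimes\ell}$ by $\lesssim\eta$. Hence $|\beta_{i,\ell}|\lesssim\eta$ for $i\in\mathcal I$, and (6) gives $\pi_i\lesssim\eta$ for these $i$. ∎

*Proof of Theorem 3.3.* We use the following guarantee of [ATV21, Theorem 5.1 and the remark after it]. Suppose we are given the Hermite tensors of orders $\ell,\dots,2\ell+2$ of a $B$-bounded network on $\mathbb R^{d'}$ with $s_m(W^{\odot\ell})\ge s$, up to error $1/\mathrm{poly}_\ell(m,d',B,1/s,1/\varepsilon')$. Their algorithm then returns at most $m$ units. These include every unit with $\pi_i\ge\varepsilon'$, up to error $\varepsilon'$ and a common sign of $(w_i,b_i)$.

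Run Algorithm 1. Each unit with $\pi_i\ge\sqrt\eta$ has $\operatorname{dist}(w_i,V')\lesssim\sqrt\eta$. Project these directions onto $V'$ and renormalize them, obtaining a network $f'$ on $V'$. For small $\eta$, its matrix of $\ell$-th powers has least singular value at least $s/2$.

Each remaining unit is within $O(B\eta^{1/4})$ of an affine function in $L^2$. Since $\hat f_1$ is within $\eta$ of $V'$, the gradient of the sum of these affine functions is within $\lesssim\eta^{1/4}$ of $V'$. So $f$ is within $\lesssim\eta^{1/4}$ of $f'$ plus an affine function on $V'$.

Samples projected onto $V'$ therefore estimate the Hermite tensors of $f'$ of order at least two, with bias $\lesssim\eta^{1/4}$. Choose $\varepsilon'$ and then $\eta$ inverse polynomial in $m,B,1/s,1/\varepsilon$, and apply the guarantee above with $d'\le m+1$.

A sign change alters a unit by an affine function, and units with $\pi_i<\varepsilon'$ are nearly affine. Thus $f$ is within $\varepsilon/2$ of a polynomially bounded combination of the returned units, the coordinates of $V'$, and a constant. These $O(m)$ features and the label are sub-Gaussian, so norm-constrained least squares reaches error $\varepsilon$ with $\mathrm{poly}(m,B,1/\varepsilon)$ samples. Two further units represent the affine part. Only Algorithm 1 has a sample cost depending on $d$, and Lemmas 6.1 and 6.2 bound it as claimed. ∎

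## 7 Conclusion

For SQ algorithms and low-degree polynomials, the exponential dependence on $\ell$ in [ATV21] cannot be removed, even for nearly orthogonal units and exact labels. Our results leave a gap between the lower bound $\ell/2$ and the algorithmic exponent $(\ell+1)/2$. They also do not cover all polynomial time algorithms. It remains open to derive hardness of incoherent networks from a standard cryptographic assumption.

## Appendix A. Proof of Lemma 5.4

Exact labels make $P_U$ singular with respect to $P_0$, and finite families of real-valued functions can often be learned with few queries [VW19]. As in [DKRS23, DIKR25], we rely on $U$ having a continuous distribution. We show that every sufficiently large mixture of the $P_U$ has a density close to one.

**Overlap of two subspaces.** Let $U,U'$ be independent. Put $\rho=\|U^\top U'\|$ and $\rho_0=C_1\sqrt{T/d}$. Using $1/4$-nets on both spheres gives

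$$\Pr[\rho>\rho_0]\le2\cdot81^Ke^{-C_1^2T/8}.$$

The least singular value of $(I-UU^\top)U'$ is $\sqrt{1-\rho^2}$. For a fixed unit $v$, the variable $X=|(I-UU^\top)U'v|^2$ has law $\mathrm{Beta}(\frac{d-K}2,\frac K2)$. Since $d\ge14K$,

$$\mathbb EX^{-3K}=\prod_{i=1}^{3K}\frac{d-2i}{d-K-2i}\le2^{3K}.$$

For $0<t\le1$, a $t$-net and Markov's inequality give

$$\Pr\big[\sqrt{1-\rho^2}\le t\big]\le(3/t)^K(8t^2)^{3K}\le C^Kt^{5K}.$$

Integrating yields $\mathbb E(1-\rho)^{-2K}\le C^K$. By Cauchy–Schwarz, for large $C_1$,

$$\mathbb E\big[(1-\rho)^{-K}\mathbf 1\{\rho>\rho_0\}\big]\le e^{-3T}.\tag{7}$$

**Conditional Hermite coefficients.** Define

$$c_{U,\alpha}(y)=\mathbb E_{P_U}[h_\alpha(x)\mid y],\qquad\Gamma_a=\sum_{|\alpha|=a}\mathbb E_y\big[c_{U,\alpha}(y)\,c_{U',\alpha}(y)\big].$$

The conditional order-$a$ Hermite tensor under $P_U$ is the image under $U^{\otimes a}$ of the corresponding tensor on $\mathbb R^K$. Hence

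$$|\Gamma_a|\le\rho^a\sum_{\alpha\in\mathbb N^K,\,|\alpha|=a}\big\|\mathbb E[h_\alpha\mid f]\big\|_2^2\le\rho^a\binom{K+a-1}{a},$$

and the last bound improves by a factor $\eta$ for $1\le a\le L$. Therefore $\sum_{a\ge1}|\Gamma_a|\le(1-\rho)^{-K}$ always. When $\rho\le\rho_0$ we have $K\rho\le\delta$, and the sum is at most $\Delta:=\eta+2\delta^{L+1}$.

**Statistical queries.** Let $\mathcal U$ be a set of matrices of measure at least $e^{-T}$. Let $\bar P$ and $\bar c_\alpha$ be the averages of $P_U$ and $c_{U,\alpha}$ over $\mathcal U$. By (7),

$$\sum_{\alpha\ne0}\mathbb E_y\,\bar c_\alpha(y)^2=\mathbb E_{U,U'\in\mathcal U}\sum_{a\ge1}\Gamma_a\le\Delta+e^{-T}<1/N.$$

So $\mathcal L=\sum_\alpha\bar c_\alpha(y)h_\alpha(x)$ converges in $L^2(P_0)$. It is the density of $\bar P$. Indeed, for bounded $\psi$, the $x$-marginals of $\psi(y)\,d\bar P$ and $\psi(y)\mathcal L\,dP_0$ have the same moments and have finite exponential moments, so they coincide.

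By Cauchy–Schwarz, $|\mathbb E_{\bar P}\phi-\mathbb E_{P_0}\phi|<N^{-1/2}$ for every query $\phi$. Apply this to the sets where $\mathbb E_{P_U}\phi-\mathbb E_{P_0}\phi$ is above $N^{-1/2}$ or below $-N^{-1/2}$. Each must have measure less than $e^{-T}$.

Fix the algorithm's coins and answer each query by $\mathbb E_{P_0}\phi$. The queries and the output $h$ then do not depend on $U$, and the answers are valid outside a set of measure $2e^{-T/2}$.

Let $\mathcal U$ now be the set where $\|h-f_U\|_2^2\le0.99\operatorname{Var}f$, and suppose its measure is at least $e^{-T}$. Let $\bar f$ be the average of $f_U$ over $\mathcal U$. The Hermite expansion gives $\operatorname{Cov}(f_U,f_{U'})\le\rho\operatorname{Var}f$. With (7),

$$\mathbb E_{U\in\mathcal U}\|h-f_U\|_2^2\ge\operatorname{Var}f-\operatorname{Var}\bar f\ge(1-\rho_0-e^{-T})\operatorname{Var}f>0.99\operatorname{Var}f.$$

This is a contradiction, so $\mathcal U$ has measure less than $e^{-T}$. This proves Definition 1.2(1).

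**Low-degree polynomials.** We may take $N$ to be the number of samples. Expand $Q$ in the products $\prod_ih_{\alpha_i}(x_i)$, with coefficients depending on the labels. The labels have the same law under $P_0$ and every $P_U$. Cauchy–Schwarz thus bounds the squared difference of means by $\operatorname{Var}_{P_0}(Q)$ times

$$\mathbb E_{U,U'}\sum_{0<a_1+\dots+a_N\le\sqrt T}\ \prod_{i=1}^N\Gamma_{a_i}\ \le\ (1+\Delta)^N-1+e^{-3T}(NK+1)^{\sqrt T}\ \le\ \frac1T.$$

Here $\Gamma_0=1$. On the event $\rho>\rho_0$, we bounded the sum by the number of monomials of degree at most $\sqrt T$ in $NK$ variables. This proves Definition 1.2(2). ∎

## Appendix B. Proof of Lemma 6.1

Let $H(x)$ be the $d\times d^{t-1}$ flattening of $He_\ell(x)$, $He_{\ell+1}(x)$ or $He_{\ell+2}(x)(v)$ for a unit vector $v$, so that $2\le t\le\ell+1$. Then $\mathbb E\langle H,X\rangle^2\le(\ell+2)!\,\|X\|_F^2$ for every matrix $X$.

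Let $\Theta=\mathbb E[yH(x)]$. Let $\Theta_1,\Theta_2$ be its empirical means from two independent sets of $N\ge d$ samples. We estimate $\Theta\Theta^\top$ by the symmetric part of $\Theta_1\Theta_2^\top$. Below, $\lesssim$ hides factors $\mathrm{poly}_\ell(m,B,\log N)$.

By [Tro16], independent centered $d_1\times d_2$ random matrices $S_i$ satisfy

$$\mathbb E\Big\|\sum_iS_i\Big\|^2\le C\log^2(d_1+d_2)\Big(\Big\|\sum_i\mathbb ES_iS_i^\top\Big\|+\Big\|\sum_i\mathbb ES_i^\top S_i\Big\|+\mathbb E\max_i\|S_i\|^2\Big).$$

Apply this with $S_i=(y_iH(x_i)-\Theta)X^\top/N$, where $X$ is a fixed matrix with $d^{t-1}$ columns. For unit vectors $u,u'$, Hölder's inequality and hypercontractivity give

$$\mathbb E\,y^2|XH^\top u|^2\lesssim\|X\|_F^2,\qquad\mathbb E\,y^2|HX^\top u'|^2\lesssim d\,\|X\|^2.$$

Moments of order $\log N$ similarly give $\mathbb E\max_i\|S_i\|_F^2\lesssim d\,\|X\|_F^2/N^2$. Hence

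$$\mathbb E\|(\Theta_1-\Theta)X^\top\|^2\lesssim\big(\|X\|_F^2+d\,\|X\|^2\big)/N,\tag{8}$$

and the same holds for $\Theta_2$.

Taking $X=I$ gives $\mathbb E\|\Theta_2\|^2\lesssim1+d^{t-1}/N$. Summing entrywise variances gives $\mathbb E\|\Theta_2\|_F^2\lesssim1+d^t/N$. Now write

$$\Theta_1\Theta_2^\top-\Theta\Theta^\top=(\Theta_1-\Theta)\Theta_2^\top+\Theta(\Theta_2-\Theta)^\top.$$

Apply (8) to the first term with $X=\Theta_2$, conditionally on $\Theta_2$, and to the second with $X=\Theta$. The mean squared operator norm error is $\lesssim d/N+d^t/N^2$. Markov's inequality completes the proof. ∎
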